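# How Much Does the Risk Level Matter? Bounds for CVaR-based Safe Sets on an Infinite Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal Conditional Value-at-Risk (CVaR) of a peak cost depends on the risk level $\alpha$, for control systems with i.i.d. disturbances on a discrete infinite time horizon. First, let the system be linear, the disturbance non-constant and compactly supported, and the stage cost a norm of the state and the unconstrained control. Then the worst-case value is at most $1+\lambda$ times the optimal CVaR, where $\lambda\in[1,2]$ measures the asymmetry of the disturbance. This factor is the best possible for every such disturbance law and every $\alpha$, and it equals two for symmetric laws. Second, let the system be nonlinear, and suppose that a disturbance changes the cost $k$ steps later by at most $g_k$, where $g$ is square-summable. If the optimal expected peak is finite, then a single policy has CVaR within $12\|g\|_2\sqrt{\ln(e/\alpha)}$ of it at all levels $\alpha$. This bound needs no convexity and holds for every disturbance law. Its order as $\alpha\to0$ cannot be improved.

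## I. Introduction

Safety analysis offers two classical answers to uncertainty. One guards against every disturbance sequence [5], and the other maximizes the probability of respecting a constraint [4]. CVaR-based safety analysis [2], [3] adds a tunable criterion, the average peak cost over the worst fraction $\alpha$ of outcomes. Wei, Fauß, and Chapman [1] extended this criterion to an infinite time horizon. They characterized the resulting safe sets by value iteration on an augmented state space and computed them for a stormwater system at two risk levels.

These computations are expensive, so it is worth knowing what the parameter $\alpha$ buys. On a finite horizon it can buy a great deal. The peak distance from the origin of a $T$-step simple random walk is $T$ in the worst case and of order $\sqrt T$ on average. On an infinite horizon, every finite disturbance pattern of positive probability eventually occurs, but it need not occur while the system is vulnerable to it. Hence the criterion neither reduces to worst-case analysis nor behaves as it does on a finite horizon. We ask: *how far apart can the infinite-horizon safe sets for different risk levels be?*

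Two lines of earlier work bear on this question. The first compares stochastic and robust formulations. Gao, Johansson, and Xie [6] showed that an infinite-horizon probabilistic controlled invariant set contains a robust one, and our Lemma 2 is a statement of this kind. Splitting a linear system into a nominal part and a bounded error is the basis of tube-based control [7]. Bertsimas, Goyal, and Sun [8], [9] bounded the gap between robust and stochastic linear programs by symmetry measures, with a factor of two in the symmetric case. They require non-negative uncertainty and finitely many stages. The random walk shows that our setting has no such bound on finite horizons.

The second line is concentration of measure. Probabilistic tubes around a nominal trajectory, as in [10], have radii that grow with the horizon. Dimension-free inequalities [11]–[14] concern a fixed Lipschitz function of the disturbances, whereas a feedback policy can amplify disturbances arbitrarily. Etesami, Mahloujifar, and Mahmoody [15] steer a random sequence online into a target set while controlling one weighted Hamming distance. A peak cost requires control of infinitely many such distances at once.

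We give three results.

1. For linear systems with a norm as stage cost and bounded disturbances, we find the exact largest ratio between the worst-case value and the optimal CVaR, for each disturbance law (Theorem 1).
2. If such a system is stabilizable, we show that the optimal CVaR equals the maximum of two deterministic quantities, up to an explicit error that vanishes under fast sampling (Theorem 2).
3. For nonlinear systems with square-summable disturbance influence, we convert any policy that is safe with probability $\delta$ into a policy with small CVaR at all levels. The required margin does not involve a horizon (Theorem 3).

The third result uses Marton's coupling [12] and a tracking interface in the style of [16]. Its new step is a maximal inequality for time-invariant filters (Lemma 4). Time invariance is essential: the result is false for time-varying influences of the same size (Example 3).

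The results have two consequences for practice. For the linear systems above, the smallest threshold with a non-empty safe set does not depend on $\alpha$. For fast-sampled contracting systems, the probability of harm and its severity lead to nearly the same safe sets.

Section II collects background, and Section III states the problem. Section IV introduces the constructions, and Section V contains the theorems. Section VI gives examples and shows sharpness. Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb N_0=\{0,1,\dots\}$, $a^+=\max\{a,0\}$, and $1\{\cdot\}$ for an indicator. Sums and differences of sets are Minkowski sums and differences. The symbol $w_{<t}$ stands for $(w_0,\dots,w_{t-1})$.

### B. Conditional Value-at-Risk

Let $Z$ be a random variable that is bounded below, with lower quantile function $q_Z$. For $\alpha\in(0,1]$,

$$\mathrm{CVaR}_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1 q_Z(s)\,ds. \tag{1}$$

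For integrable $Z$, this agrees with the definition in [1]. The functional is monotone, subadditive, translation equivariant, and positively homogeneous. It is non-increasing in $\alpha$ and equals $E(Z)$ at $\alpha=1$. Also, $P(Z>\mathrm{CVaR}_\alpha(Z))\le\alpha$. Jensen's inequality applied to (1) gives

$$\varphi(\mathrm{CVaR}_\alpha(Z))\le E(\varphi(Z))/\alpha\qquad\text{for convex }\varphi\ge0. \tag{2}$$

### C. A Concentration Inequality

We use the following result [17, Th. 6.7]. Let $Z$ be a bounded function of finitely many independent random variables, and let $Z^{(j)}$ be its infimum over the $j$th variable. If $\sum_j(Z-Z^{(j)})^2\le\sigma^2$ almost surely, then

$$P(Z>E(Z)+\sigma s)\le e^{-s^2/2},\qquad s>0. \tag{3}$$

## III. Problem Statement

Let $S$, $C$, and $D$ be Borel spaces of states, controls, and disturbances. The system is

$$X_{t+1}=f(X_t,U_t,W_t),\qquad X_0=x,$$

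where $f$ is Borel and $W_0,W_1,\dots$ are i.i.d. with law $p$. The stage cost $c:S\times C\to[0,\infty)$ is Borel. A *policy* makes each $U_t$ a Borel function of $W_{<t}$ and of an independent uniform seed. We write $\mathcal F_t$ for the sigma algebra that these variables generate. Following [1], we define

$$Y=\sup_{t\in\mathbb N_0}c(X_t,U_t),\qquad V_\alpha^*(x)=\inf_\pi \mathrm{CVaR}^\pi_{\alpha,x}(Y),\qquad \mathcal S_\alpha^r=\{x:V_\alpha^*(x)\le r\}.$$

The problem is to bound the variation of $V_\alpha^*$ and $\mathcal S_\alpha^r$ with $\alpha$.

**Remark 1 (Policy class).** The paper [1] assumes compact controls, continuous data, and a bounded cost. It optimizes over stationary policies that observe $X_t$ and the running maximum $Z_t$ of the cost. Under those assumptions, our larger policy class gives the same $V^*_\alpha$. Indeed, let $v_k^s$ be the value iterates of [1, Alg. 1]. Under any of our policies, $v^s_{k-t}(X_t,Z_t)$ is a submartingale for $0\le t\le k$. Thus $v_k^s(x,0)\le E((Y-s)^+)$. By [1, Th. 2 and Cor. 1], the limit of the left side is attained by a policy of their class.

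## IV. Comparison Approach

### A. Two Deterministic Benchmarks

The first benchmark is the *worst-case value* $R=\lim_k R_k$, where $R_0=0$ and

$$R_{k+1}(x)=\inf_{u\in C}\max\Big\{c(x,u),\ \sup_{w\in D}R_k(f(x,u,w))\Big\}.$$

The sequence is non-decreasing. We set $\mathcal R^r=\{x:R(x)\le r\}$ and $r_\infty=\inf_x R(x)$.

Now suppose that $D$ is a compact convex subset of a Euclidean space with more than one point, and let $\bar w=E(W_0)$. The second benchmark is the *nominal value*

$$N(x)=\inf\Big\{\sup_t c(\bar x_t,\bar u_t):\ \bar x_0=x,\ \bar x_{t+1}=f(\bar x_t,\bar u_t,\bar w)\Big\}.$$

We measure the asymmetry of the disturbance by

$$\lambda=\sup_\ell\frac{2\,(\max_D\ell-\ell(\bar w))}{\max_D\ell-\min_D\ell}, \tag{4}$$

where $\ell$ ranges over the linear functionals that are not constant on $D$. The quotients for $\ell$ and $-\ell$ are non-negative and sum to two. Hence $1\le\lambda\le2$, and $\lambda=1$ exactly when $D$ is symmetric about $\bar w$. Comparing support functions gives

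$$D-\bar w\subseteq\tfrac\lambda2(D-D). \tag{5}$$

### B. Defining a Shadow System

Return to the general model, and suppose that some policy achieves $P(Y\le r)\ge\delta>0$ from $x$. By fixing a suitable value of its seed, we may assume that it is deterministic. Define

$$\psi_t(w_{<t})=P(Y\le r\mid W_{<t}=w_{<t})$$

by integrating over the remaining disturbances. Then $\psi_0\ge\delta$ and $\psi_t(w_{<t})=\int\psi_{t+1}(w_{<t},w)\,p(dw)$.

We build *shadow disturbances* $\tilde W_t$ from the real ones. Given $\tilde W_{<t}$ with $\psi_t(\tilde W_{<t})>0$, let

$$\phi_t(w)=\psi_{t+1}(\tilde W_{<t},w)/\psi_t(\tilde W_{<t}).$$

This is a probability density with respect to $p$. After observing $W_t$, use fresh randomness as follows.

1. With probability $\min\{1,\phi_t(W_t)\}$, set $\tilde W_t=W_t$ and $I_t=0$.
2. Otherwise, set $I_t=1$ and draw $\tilde W_t$ from the law proportional to $(\phi_t-1)^+p$.

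Since $\int(1-\phi_t)^+dp=\int(\phi_t-1)^+dp$, conditionally on the past we have

$$P(\tilde W_t\in dw,\,I_t=0)=\min\{1,\phi_t(w)\}\,p(dw),\qquad P(\tilde W_t\in dw,\,I_t=1)=(\phi_t(w)-1)^+p(dw). \tag{6}$$

Thus $\tilde W_t$ has conditional law $\phi_tp$. In particular, $\psi_{t+1}(\tilde W_{<t+1})>0$ almost surely, and the construction can continue. The *shadow system* $(\tilde X_t,\tilde U_t)$ starts at $x$ and runs the given policy on $\tilde W$.

### C. Outline of Theory

For linear systems, the mean trajectory shows that $N\le V_\alpha^*$, and recurring disturbance patterns show that $r_\infty\le V_\alpha^*$. Superposition then bounds $R$ by these two quantities. For nonlinear systems, the shadow system is always safe, and the real system tracks it. There may be infinitely many times with $I_t=1$, and the main task is to show that they do not cluster.

## V. Theoretical Results

### A. Linear Systems

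**Assumption 1 (Linear model).** We have $S=\mathbb R^n$, $C=\mathbb R^m$, and $f(x,u,w)=Ax+Bu+Hw$. The cost $c$ is a norm on $\mathbb R^n\times\mathbb R^m$. The law $p$ has compact support with more than one point, and $D$ is the convex hull of this support.

Here the control is limited through the cost, rather than through a compact set as in [1]. For example, $\{c\le1\}$ can be any compact, convex, origin-symmetric constraint set with non-empty interior.

**Theorem 1 (Risk-averse versus worst-case values).** Let Assumption 1 hold.

**a)** For all $x$ and $\alpha\in(0,1]$,

$$\max\{N(x),r_\infty\}\le V_\alpha^*(x)\le R(x)\le N(x)+\lambda r_\infty. \tag{7}$$

Hence, for finite $r$, we have $\mathcal R^r\subseteq\mathcal S_\alpha^r\subseteq\mathcal R^{(1+\lambda)r}$, and $\mathcal S_\alpha^r$ is non-empty exactly when $r\ge r_\infty$.

**b)** $V_\alpha^*(x)\uparrow R(x)$ as $\alpha\downarrow0$.

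**c)** Fix $p$ and $\alpha$. The supremum of $R(x)/V_\alpha^*(x)$ over all systems, norms, and states with $0<V_\alpha^*(x)<\infty$ equals $1+\lambda$. Systems with $n=m=1$ approach this supremum.

The proof uses two lemmas. The first collects standard facts about robust invariance [5] and is proved in the Appendix.

**Lemma 1 (Worst-case value).** Let Assumption 1 hold. Each $R_k$ is convex and Lipschitz, and $\min_xR_k(x)\uparrow r_\infty$. For finite $r\ge r_\infty$, the set $\mathcal R^r$ is non-empty, and there is a Borel map $v:\mathcal R^r\to\mathbb R^m$ such that

$$c(y,v(y))\le r,\qquad Ay+Bv(y)+HD\subseteq\mathcal R^r\qquad\text{for all }y\in\mathcal R^r. \tag{8}$$

**Lemma 2 (Floor).** Let Assumption 1 hold. For all $k\ge1$ and $\varepsilon>0$, there is $\eta>0$ such that, under every policy and for every $t$,

$$P\Big(\max_{t\le s<t+k}c(X_s,U_s)\ge R_k(X_t)-\varepsilon\ \Big|\ \mathcal F_t\Big)\ge\eta. \tag{9}$$

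Moreover, $Y\ge r_\infty$ almost surely.

*Proof.* Choose $\rho>0$ so that moving $w$ by at most $\rho$ changes each $R_i(z+Hw)$ with $i<k$ by at most $\varepsilon/k$, for all $z$. By compactness, every ball of radius $\rho$ centered in the support of $p$ has probability at least some $\eta_0>0$. A convex function has the same maximum on the support as on $D$. Therefore, for $1\le i\le k$ and all $(x,u)$,

$$\max\{c(x,u),R_{i-1}(Ax+Bu+HW_0)\}\ge R_i(x)-\varepsilon/k$$

with probability at least $\eta_0$. Applying this at $k$ consecutive times, with $i=k,\dots,1$, gives (9) with $\eta=\eta_0^k$.

For $r<r_\infty$, choose $k$ and $\varepsilon$ with $\min R_k-\varepsilon>r$. Applying (9) to $j$ consecutive blocks gives $P(Y\le r)\le(1-\eta)^j$ for every $j$. ∎

*Proof of Theorem 1.* For part a), consider a policy with $E(Y)<\infty$. Since $c$ is a norm, $X_t$ and $U_t$ are integrable. Their means follow the nominal dynamics, and $c(E(X_t),E(U_t))\le E(Y)$ by Jensen's inequality. Thus $N\le V_1^*\le V_\alpha^*$. Lemma 2 gives $r_\infty\le V_\alpha^*$. The feedback (8) with $r=R(x)$ gives $V_\alpha^*(x)\le R(x)$.

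For the last inequality in (7), we may assume that its right side is finite. Take a nominal trajectory $(\bar x_t,\bar u_t)$ from $x$ with peak $N(x)$; one exists by compactness and a diagonal argument. Let $v$ satisfy (8) with $r=r_\infty$, and put $K=\frac\lambda2(\mathcal R^{r_\infty}-\mathcal R^{r_\infty})$. For $z=\frac\lambda2(y-y')\in K$, choose $u=\frac\lambda2(v(y)-v(y'))$. Then $c(z,u)\le\lambda r_\infty$. By (5) and (8),

$$Az+Bu+H(w-\bar w)\in K\qquad\text{for all }w\in D.$$

Using the control $\bar u_t+u$ at the state $\bar x_t+z$, induction on $k$ yields $R_k(\bar x_t+z)\le N(x)+\lambda r_\infty$ for all $t$ and all $z\in K$. Since $0\in K$, this proves (7). The statements about sets follow from (7) and Lemma 1.

For part b), (9) with $t=0$ shows that $V_\alpha^*(x)\ge R_k(x)-\varepsilon$ whenever $\alpha\le\eta$. In part c), the upper bound follows from (7), and Example 1 gives the lower bound. ∎

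We next locate $V_\alpha^*$ within the interval (7). Suppose that $A_F=A+BF$ is Schur stable, and define the norm $\|z\|_F=c(z,Fz)$. Let

$$g_k=\max_{w,w'\in D}\|A_F^{k-1}H(w-w')\|_F,\qquad \sigma=\Big(\sum_{k\ge1}g_k^2\Big)^{1/2},\qquad G=\sum_{k\ge0}\ \max_{c(z,u)\le1}\|A_F^kz\|_F. \tag{10}$$

These numbers are finite, and so is $L(x)=\max\{N(x),r_\infty\}$.

**Theorem 2 (An approximate formula).** Let Assumption 1 hold, and let $A_F$ be Schur stable. For all $x$, all $\alpha\in(0,1]$, and all integers $T\ge1$,

$$0\le V_\alpha^*(x)-L(x)\le\frac{2G\,L(x)}T+\sigma\sqrt{2\ln(5^nT/\alpha)}. \tag{11}$$

*Proof.* The lower bound is part of (7). For the upper bound, we pass slowly from nominal control to worst-case control.

Take the nominal trajectory $(\bar x_t,\bar u_t)$ and the map $v$ from the previous proof. Choose $y_0\in\mathcal R^{r_\infty}$, and let $y_{t+1}=Ay_t+Bv(y_t)+HW_t$. With $\theta_t=\min\{t/T,1\}$, define

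$$(\hat x_t,\hat u_t)=(1-\theta_t)(\bar x_t,\bar u_t)+\theta_t\,(y_t,v(y_t)).$$

By convexity, $c(\hat x_t,\hat u_t)\le L(x)$. Apply the control $U_t=\hat u_t+Fe_t$, where $e_t=X_t-\hat x_t$. Then $e_0=0$ and

$$e_{t+1}=A_Fe_t+(1-\theta_t)H(W_t-\bar w)-(\theta_{t+1}-\theta_t)(y_{t+1}-\bar x_{t+1}).$$

The last term $z$ satisfies $\min_uc(z,u)\le2L(x)/T$. Hence

$$Y\le L(x)+\frac{2GL(x)}T+\sup_t\|\zeta_t\|_F,\qquad \zeta_t=\sum_{j<t}(1-\theta_j)A_F^{t-1-j}H(W_j-\bar w).$$

Define the norm $\|z\|_*=\sup_{k\ge0}\|A_F^kz\|_F$. It equals $\sup_{\ell\in\mathcal L}\ell(z)$, where $\mathcal L$ consists of the functionals $\ell_0\circ A_F^k$ with $k\ge0$ and $\ell_0$ in the dual unit ball of $\|\cdot\|_F$. Let $\mathcal L_0$ be a maximal subset of $\mathcal L$ that is $\frac12$-separated in the dual norm of $\|\cdot\|_*$. A volume comparison gives $|\mathcal L_0|\le5^n$, and maximality gives $\|z\|_*\le2\max_{\ell\in\mathcal L_0}\ell(z)$. Since $\zeta_t=A_F^{t-T}\zeta_T$ for $t\ge T$,

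$$\sup_t\|\zeta_t\|_F\le2Z,\qquad Z=\max_{1\le t\le T}\ \max_{\ell\in\mathcal L_0}\ell(\zeta_t).$$

For $\ell=\ell_0\circ A_F^k$, the variable $\ell(\zeta_t)$ is a sum of independent centered terms. The $j$th term lies in an interval of length $g_{t-j+k}$. Hoeffding's lemma therefore gives $E(e^{sZ})\le5^nTe^{s^2\sigma^2/8}$ for $s>0$. Applying (2) and optimizing over $s$ yields $\mathrm{CVaR}_\alpha(Z)\le\sigma\sqrt{\ln(5^nT/\alpha)/2}$. ∎

**Remark 2 (Fast sampling).** Let $(A,B,H)=(I+hA_c,hB_c,hH_c)$ with $A_c+B_cF$ Hurwitz, and fix $c$, $p$, and $x$. As $h\to0$, we have $L(x)=O(1)$, $G=O(1/h)$, and $\sigma=O(\sqrt h)$. With $T=\lceil h^{-2}\rceil$, the error in (11) is $O(\sqrt{h\ln(1/(h\alpha))})$. Up to this error in the threshold, $\mathcal S_\alpha^r$ is empty for $r<r_\infty$ and is the *disturbance-free* safe set $\{N\le r\}$ for $r\ge r_\infty$.

### B. Nonlinear Systems

We now drop Assumption 1 and allow an arbitrary law $p$.

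**Assumption 2 (Square-summable influence).** There are a Borel map $\kappa:S\times S\times C\to C$ and numbers $g_1,g_2,\ldots\ge0$ with $0<\sigma=\|g\|_2<\infty$ that have the following property. For any $x_0=\tilde x_0$ and any sequences $\tilde u$, $w$, and $\tilde w$, let

$$\tilde x_{t+1}=f(\tilde x_t,\tilde u_t,\tilde w_t),\qquad u_t=\kappa(x_t,\tilde x_t,\tilde u_t),\qquad x_{t+1}=f(x_t,u_t,w_t).$$

Then, for all $t$,

$$c(x_t,u_t)\le c(\tilde x_t,\tilde u_t)+\sum_{j<t}g_{t-j}1\{w_j\ne\tilde w_j\}. \tag{12}$$

For example, suppose that $c(\cdot,u)$ is $\Lambda$-Lipschitz for a metric $d$, and that, for some $\gamma<1$,

$$d(f(x,u,w),f(x',u,w'))\le\gamma\,d(x,x')+\Delta\,1\{w\ne w'\}.$$

Then (12) holds with $\kappa(x,\tilde x,\tilde u)=\tilde u$ and $g_k=\Lambda\Delta\gamma^{k-1}$. In the setting of Theorem 2, it holds with $\kappa(x,\tilde x,\tilde u)=\tilde u+F(x-\tilde x)$ and $g$ as in (10).

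**Theorem 3 (A horizon-free margin).** Let Assumption 2 hold, and fix $x\in S$.

**a)** If some policy achieves $P(Y\le r)\ge\delta>0$, then there is a policy under which

$$\mathrm{CVaR}_\alpha(Y)\le r+\sigma\Big(4\sqrt{\ln(1/\delta)}+8\sqrt{\ln(e/\alpha)}\Big)\qquad\text{for all }\alpha\in(0,1]. \tag{13}$$

**b)** If $V_1^*(x)<\infty$, then there is a policy under which

$$\mathrm{CVaR}_\alpha(Y)\le V_1^*(x)+12\,\sigma\sqrt{\ln(e/\alpha)}\qquad\text{for all }\alpha\in(0,1]. \tag{14}$$

We first analyze the shadow system of Section IV-B. Define

$$\beta_t=\big(1-1/\phi_t(\tilde W_t)\big)^+,\qquad b=\Big(\sum_t\beta_t^2\Big)^{1/2}.$$

These are functions of the shadow disturbances alone. The next estimate is in the tradition of Marton [12] and Dembo [13].

**Lemma 3 (Shadow system).** Almost surely, $c(\tilde X_t,\tilde U_t)\le r$ for all $t$. Given the whole sequence $\tilde W$, the variables $I_t$ are independent Bernoulli variables with means $\beta_t$. Moreover, $E(e^{b^2/8})\le\delta^{-1/2}$.

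*Proof.* The shadow cost at time $t$ is determined by $\tilde W_{<t}$. If it exceeded $r$, then $\psi_t(\tilde W_{<t})$ would vanish, which has probability zero.

The kernel (6) depends on the past only through $\tilde W_{<t}$. It factors into the law $\phi_tp$ for $\tilde W_t$ and a Bernoulli law with mean $\beta_t$ for $I_t$. Taking the product over $t$ proves the second claim.

For the third claim, let $\phi>0$ and $\beta=(1-1/\phi)^+$. We show that

$$\sqrt\phi\;e^{\beta^2/8}\le(1+\phi)/2. \tag{15}$$

For $\phi\le1$, this is the arithmetic-geometric mean inequality. For $\phi>1$, we have $\beta^2/4\le\beta<1$, and so

$$e^{\beta^2/4}\le\frac1{1-\beta^2/4}\le1+\frac{\beta^2}{4(1-\beta)}=\frac{(1+\phi)^2}{4\phi}.$$

Now let $J_t=\psi_t(\tilde W_{<t})^{-1/2}\exp(\frac18\sum_{j<t}\beta_j^2)$. Since $\tilde W_t$ has conditional density $\phi_t$, (15) gives

$$E(J_{t+1}\mid\tilde W_{<t})\le J_t\int\frac{1+\phi_t}2\,dp=J_t.$$

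Finally, use $J_0\le\delta^{-1/2}$, $\psi_t\le1$, and monotone convergence. ∎

The sum $\sum_t\beta_t$ can be infinite. The following lemma shows that square-summability is enough.

**Lemma 4 (Maximal inequality).** Let $I_0,I_1,\dots$ be independent Bernoulli variables with non-random means $\beta_j$, and let $b=\|\beta\|_2<\infty$. Let $g\ge0$ with $\sigma=\|g\|_2\in(0,\infty)$, and define $M=\sup_t\sum_{j<t}g_{t-j}I_j$. With $a=1+1/\sqrt2$,

$$P\big(M>\sigma(1+ab+s)\big)\le e^{-s^2/2},\qquad s>0.$$

*Proof.* Put $\xi_j=I_j-\beta_j$ and $\Xi_t=\sum_{j<t}g_{t-j}\xi_j$. The Cauchy–Schwarz inequality gives $M\le\sigma b+\sup_t|\Xi_t|$. Since $|\xi_j|\le1$,

$$\Xi_t^2\le\sigma^2+Q_t,\qquad Q_t=2\sum_{i<j<t}g_{t-i}\,g_{t-j}\,\xi_i\xi_j.$$

The products $\xi_i\xi_j$ with $i<j$ are orthogonal, and $E(\xi_j^2)\le\beta_j$. Hence

$$E(Q_t^2)\le2\Big(\sum_{j<t}g_{t-j}^2\beta_j\Big)^2\le2\sigma^2\sum_{j<t}g_{t-j}^2\beta_j^2.$$

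We now sum over all times. Time invariance enters here, because $\sum_{t>j}g_{t-j}^2=\sigma^2$ for each $j$. We obtain

$$E\Big(\sup_tQ_t^2\Big)\le\sum_tE(Q_t^2)\le2\sigma^4b^2.$$

By Jensen's inequality, $E(\sup_t|\Xi_t|)\le\sigma(1+\sqrt2\,b)^{1/2}\le\sigma(1+b/\sqrt2)$. Thus $E(M)\le\sigma(1+ab)$.

Let $M_k$ be the maximum over $t\le k$, and let $t^*$ attain it. Minimizing over $I_j$ amounts to setting $I_j=0$, which lowers $M_k$ by at most $g_{t^*-j}1\{j<t^*\}$. The squares of these amounts sum to at most $\sigma^2$. Therefore (3) applies to $M_k$. Since $E(M_k)\le\sigma(1+ab)$ and $M_k\uparrow M$, the result follows. ∎

*Proof of Theorem 3.* For part a), run the shadow system and apply $U_t=\kappa(X_t,\tilde X_t,\tilde U_t)$. This is a policy, and it does not depend on $\alpha$. Since $W_j\neq\tilde W_j$ implies $I_j=1$, (12) and Lemma 3 give $Y\le r+M$ almost surely.

Let $\Theta=(M/\sigma-1-ab)^+$, so that $Y\le r+\sigma(1+ab+\Theta)$. By Lemma 3, $b$ is finite almost surely, and Lemma 4 applies conditionally on $\tilde W$. Hence $P(\Theta>s)\le e^{-s^2/2}$. By (1) and concavity of the square root,

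$$\mathrm{CVaR}_\alpha(\Theta)\le\frac1\alpha\int_0^\alpha\sqrt{2\ln(1/s)}\,ds\le\sqrt{2\ln(e/\alpha)}.$$

By (2) and Lemma 3,

$$\mathrm{CVaR}_\alpha(b)\le\sqrt{4\ln(1/\delta)+8\ln(1/\alpha)}\le2\sqrt{\ln(1/\delta)}+2\sqrt{2\ln(1/\alpha)}.$$

Subadditivity now gives (13), because $2a<4$ and $1+2\sqrt2\,a+\sqrt2=3+3\sqrt2<8$.

For part b), choose a policy with $E(Y)\le V_1^*(x)+0.4\sigma$, and let $q$ be the quantile function of $Y$ under it. Then

$$\int_0^1\Big(q(\delta)+4\sigma\sqrt{\ln(1/\delta)}\Big)d\delta=E(Y)+2\sqrt\pi\,\sigma<V_1^*(x)+4\sigma.$$

So the integrand is below $V_1^*(x)+4\sigma$ for some $\delta\in(0,1)$. Apply part a) with this $\delta$ and $r=q(\delta)$. ∎

**Corollary 1 (Comparison of safe sets).** Let Assumption 2 hold. Let $\mathcal P_\delta^r$ be the set of states from which some policy achieves $P(Y\le r)\ge\delta$, and let $r'$ be the right side of (13). For all $\alpha,\delta\in(0,1]$ and finite $r$,

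$$\mathcal S_\alpha^r\subseteq\mathcal S_1^r\subseteq\mathcal S_\alpha^{\,r+12\sigma\sqrt{\ln(e/\alpha)}},\qquad\mathcal P_\delta^r\subseteq\mathcal S_\alpha^{r'}\cap\mathcal P_{1-\alpha}^{r'}.$$

*Proof.* Combine Theorem 3 with the properties listed in Section II-B. ∎

Thus, for fixed $\delta$ and $\alpha$, the classical optimal safety probability rises from $\delta$ to $1-\alpha$ within a range of thresholds of width $O(\sigma)$.

## VI. Examples

**Example 1 (Sharpness in Theorem 1).** Take a functional $\ell$ as in (4), scaled so that $\ell(D)=[\mu-1,\mu+1]$. Its quotient in (4) is $\lambda_\ell=\mu+1-\ell(\bar w)\in[0,2]$. For $h\in(0,1)$, consider

$$x_{t+1}=(1+h)x_t+hu_t+h\ell(w_t),\qquad c(x,u)=\max\Big\{|u|,\frac{|x|}{|\mu|+2}\Big\},\qquad x_0=\lambda_\ell-\mu.$$

With $y=x+\mu$ and $\nu=\ell(w)-\mu\in[-1,1]$, the dynamics read $y_{t+1}=y_t+h(y_t+u_t+\nu_t)$. Here $y_0=\lambda_\ell$ and $E(\nu_t)=1-\lambda_\ell$. The state term in $c$ is at most one when $|y|\le2$. We make three observations.

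- The control $u=-1$ keeps the nominal state at $y=\lambda_\ell$. Thus $N(x_0)\le1$.
- On $|y|\le h$, the control $u=-(1+h)y/h$ gives a next state in the same interval. Thus $r_\infty\le1+h$.
- If $\nu_t=1$ for all $t$ and $\sup_t|u_t|<1+\lambda_\ell$, then $y_t\to\infty$. By (8), $R(x_0)\ge1+\lambda_\ell$.

For $F=-2$, we have $A_F=1-h$, $\sigma\le4\sqrt h$, and $G=2(|\mu|+2)/h$. Theorem 2 with $T=\lceil h^{-2}\rceil$ gives $\limsup_{h\to0}V_\alpha^*(x_0)\le1$. Also, $V_\alpha^*(x_0)\ge R(x_0)/3>0$ by (7). Taking the supremum over $\ell$ completes the proof of Theorem 1c.

No such ratio bound holds for nonlinear systems. Let $f((x_1,x_2),u,w)=(0,x_1w)$ and $c=x_2$ on $S=\{0,1\}^2$, and let $W_t$ be Bernoulli with mean $\varepsilon$. From the state $(1,0)$, we have $Y=W_0$. Hence $R=1$ and $V_1^*=\varepsilon$.

**Example 2 (Sharpness of the order in Theorem 3).** Let $W_t$ be uniform on $\{-1,1\}$, with no control. The state lists the disturbances seen so far and freezes at length $k+1$. The cost is $\sqrt k+k^{-1/2}\sum_{j<k}w_j$ on lists of length $k$, and zero otherwise. Assumption 2 holds with $g_1=\dots=g_k=2/\sqrt k$ and all other terms zero, so $\sigma=2$.

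Start from the empty list and let $k\to\infty$. By the central limit theorem and uniform integrability, $V_\alpha^*-V_1^*$ tends to the CVaR of a standard normal variable. This limit is asymptotic to $\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$. Likewise, $V_1^*-q_Y(\delta)$ tends to a limit that is asymptotic to $\sqrt{2\ln(1/\delta)}$ as $\delta\to0$. So the order of both terms in (13) is correct.

**Example 3 (Time invariance is needed).** Suppose that we replace $g_{t-j}$ in (12) by weights $g_{t,j}$ with $\sum_jg_{t,j}^2\le1$ for every $t$. For a fixed control sequence and weights that bound the cost change in both directions, (3) still controls the upper tail of a bounded peak cost. However, (13) fails for any choice of constants.

Let $k$ be odd, let $C=D=\{0,1\}$, and let $p$ be uniform. The state contains a clock and records $w_0,\dots,w_{k-1}$ and $u_1,\dots,u_k$. We regard $u_{j+1}$ as a report of $w_j$. Enumerate the non-empty subsets of $\{0,\dots,k-1\}$ as $\Gamma_1,\Gamma_2,\dots$. The cost at time $k+i$ is

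$$|\Gamma_i|^{-1/2}\sum_{j\in\Gamma_i}1\{u_{j+1}\ne w_j\}+\sqrt k\;1\Big\{\sum_{j=1}^ku_j>k/2\Big\},$$

and it is zero at all other times. From the initial state, (12) holds with unchanged controls and $g_{k+i,j}=|\Gamma_i|^{-1/2}1\{j\in\Gamma_i\}$.

Truthful reports give $P(Y=0)=1/2$. Under any policy, either the penalty $\sqrt k$ is paid, or at least $\sum_{j<k}W_j-k/2$ reports are false. Taking $\Gamma_i$ to be the set of false reports shows that

$$Y\ge\sqrt{\Big(\sum_{j<k}W_j-k/2\Big)^+}.$$

Hence $V_1^*$ grows at least like $k^{1/4}$, although $r=0$ and $\delta=1/2$.

**Example 4 (Draining tanks).** Let $S$ be a box of water levels, and let $f(x,u,w)$ be $(1-a_0h)\Psi(x,u)+hw$ clipped to $S$, where $0<a_0h<1$. The map $\Psi(\cdot,u)$ describes the exchange of water through valves. It may be nonlinear, but we assume that it is non-expansive in the $\ell_1$ norm. Let the runoff set $D$ have $\ell_1$ diameter $d_0>0$, and use the overflow cost $c(x,u)=\max_i(x_i-k_i)^+$.

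Assumption 2 holds with $g_k=hd_0(1-a_0h)^{k-1}$, so $\sigma\le d_0\sqrt{h/a_0}$. Therefore,

$$0\le V_\alpha^*-V_1^*\le12\,d_0\sqrt{(h/a_0)\ln(e/\alpha)}.$$

The right side tends to zero with $h$, while the total influence $\sum_kg_k=d_0/a_0$ does not. This example is motivated by the stormwater model of [1]. We have not checked whether that particular model satisfies Assumption 2.

## VII. Conclusions

On an infinite horizon with i.i.d. disturbances, the risk level has a limited effect for two classes of systems. Under Assumption 1, it changes the optimal value by at most the factor $1+\lambda\le3$, and this factor is exact. Under Assumption 2, it changes the optimal value by at most $12\sigma\sqrt{\ln(e/\alpha)}$, and this order is exact. We have not optimized the numerical constants in Theorem 3. Their best values remain open, as does the extension to the state-dependent disturbance kernels allowed in [1].

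## Appendix

*Proof of Lemma 1.* By induction, each $R_k$ is finite and convex, because maxima and partial minimization preserve convexity. The infimum over $u$ is attained because $c$ is a norm. Using at $x$ a minimizer for $x'$ gives, again by induction,

$$R_k(x)\le R_k(x')+\max_{t<k}c(A^t(x-x'),0),\qquad k\ge1.$$

Thus $R_k$ is Lipschitz.

The function $R_1(x)=\min_uc(x,u)$ is a norm, and $R_k\ge R_1$ for $k\ge1$. Hence the sets $\{R_k\le r\}$ are compact and nested, with intersection $\mathcal R^r$. If all of them are non-empty, then so is $\mathcal R^r$. This shows that $\min R_k\uparrow r_\infty$, and that $\mathcal R^r\ne\emptyset$ for finite $r\ge r_\infty$.

For $y\in\mathcal R^r$, consider the sets

$$\{u:\ c(y,u)\le r,\ R_k(Ay+Bu+Hw)\le r\text{ for all }w\in D\}.$$

They are compact and nested, and they are non-empty because $R_{k+1}(y)\le r$. Any point of their intersection satisfies (8). The pairs $(y,u)$ with $y\in\mathcal R^r$ that satisfy (8) form a compact set, so a Borel selector exists [18, Prop. 7.33]. ∎
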